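# Minimax Rates for Sparse Skewed Two-Part Models with an Unknown Pivotal Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pivot-blend densities describe skewed errors by joining two rescaled pieces of a base density at an unknown quantile. The available error bound for sparse two-part regression with such errors contains a term of order $\sqrt N$ and does not show consistency of the pivot or the scales. It also rests on a regularity condition that the loss itself violates. We show that, with $N$ observations and $J$ relevant predictors out of $p$, the minimax total error is $J\log(ep/J)+\log\log N$. Penalized likelihood attains it, uniformly over the pivotal point and for tails ranging from Gaussian to polynomial. After one refitting step, the dimension affects the pivot and the scales only at second order. We determine how much skewness is needed to locate the pivot and give the optimal rates above this threshold.

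**Keywords**: semicontinuous outcomes; two-piece densities; minimax rates; sorted group penalty; iterated logarithm.

## 1 Introduction

Medical costs, insurance claims and rainfall totals are often exactly zero, and their positive values tend to stay skewed after a transformation. Two-part models (Cragg, 1971) treat the zeros by a separate binary regression. Two-piece densities (Fernández and Steel, 1998) treat the skewness by using different scales on the two sides of the mode. She, Wu, Tao and Sinha (2024) let the scales $\sigma,\nu$ change at an unknown *pivotal point* $m$, and combined this with joint variable selection in the two parts.

Their main result (Theorem 2 there) concerns a likelihood with a group penalty and a ridge penalty of size $\tau$. For sub-Gaussian effective noises it reads

$$
\begin{aligned}
&\mathbf\Delta_l\vee \tau N\{(\hat m-m^*)^2+(1/\hat\sigma-1/\sigma^*)^2+(1/\hat\nu-1/\nu^*)^2\}\\
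&\qquad\lesssim J\log p+\tau^{-1}\log p+\tau N(m^{*2}+\sigma^{*-2}+\nu^{*-2}),
\end{aligned}\tag{1}
$$

where $\mathbf\Delta_l$ is the generalized Bregman function of the loss at the estimate. For every $\tau$, the right side is at least of order $J\log p+\sqrt{N\log p}$, and the implied bound for the pivot and the scales does not tend to zero. In addition, the condition behind (1) typically fails (Remark 1).

Several features make the problem difficult. The loss is nonconvex and has a kink, the pivot is unbounded, and $m$ is not identified when $\sigma=\nu$. We obtain the following results.

1. We replace the right side of (1) by $J\log(ep/J)+\log\log N$ for the Kullback–Leibler prediction error, the coefficients and the error density. The condition on the random loss gives way to one on the design.
2. We show that a refit estimates the pivot and the scales as accurately as if the coefficients were known, provided $J\log(ep/J)\lesssim\sqrt N$.
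3. We prove matching lower bounds. With $q$ the pivotal quantile, the threshold for locating the pivot is $N(\sigma-\nu)^2q(1-q)\asymp\log\log N$.

**Notation.** We write $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{KL}\ge2h^2$. Also $(1-\mathbb E)U=U-\mathbb EU$, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. The constants $c,C$ and those in $\lesssim,\asymp$ depend only on the base density $\phi$ and a fixed bound $B\ge4$. Sample sizes are at least 16.

## 2 Pivot-Blend Two-Part Estimation

### 2.1 The Density Family

Let $\phi=e^{-\rho}$ be a positive density with distribution function $\Phi$. For $\gamma=(m,\sigma,\nu)$, let $T_\gamma$ be the continuous map with $T_\gamma(0)=0$, slope $1/\sigma$ where $T_\gamma<m$, and slope $1/\nu$ where $T_\gamma>m$. Put

$$
f_\gamma=\phi(T_\gamma)/Z_\gamma,\qquad Z_\gamma=\sigma q+\nu(1-q),\qquad q=\Phi(m).
$$

This is the pivot-blend density of She et al. (2024), up to a translation that the intercept absorbs.

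**Assumption $\mathcal A$.** The derivative $\rho'$ is locally Lipschitz and has finitely many zeros. For some $a\in[0,2]$, with $w(r)=(1+|r|)^{a-1}$, we have for almost all large $|r|$

$$
|\rho'(r)|\asymp\frac{\phi(r)}{\Phi(r)\{1-\Phi(r)\}}\asymp w(r),\qquad |\rho''(r)|\lesssim\frac{w(r)}{1+|r|}.
$$

Neither symmetry nor unimodality is required. Examples are the normal density and finite normal mixtures ($a=2$), the Huber and logistic densities ($a=1$), and all Student densities ($a=0$). The densities proportional to $\exp\{-(1+r^2)^{a/2}\}$ with $0<a\le2$ also qualify.

### 2.2 Penalized Likelihood with Joint Sparsity

Let $\omega_i$ indicate a positive outcome, and let $y_i$ be its transformed value when $\omega_i=1$. The design $X$ has fixed rows $x_1,\dots,x_N\in\mathbb R^{p+1}$, whose coordinate 0 equals one. For $\bar\beta=(\beta,b)$ and $\theta=(\bar\beta,\gamma)$, the law $P_{\theta,i}$ is given by

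$$
\mathbb P(\omega_i=0)=1/(1+e^{-x_i^Tb}),\qquad y_i-x_i^T\beta\mid\omega_i=1\ \sim f_\gamma .
$$

Let $l(\theta)$ be the negative log-likelihood. The predictor groups are $\bar\beta_k=(\beta_k,b_k)$ for $1\le k\le p$. Given weights $\lambda_1\ge\dots\ge\lambda_p>0$, put $\|\bar\beta\|_\lambda=\sum_{k=1}^p\lambda_k\|\bar\beta_{(k)}\|_2$, with the groups sorted by decreasing norm. The same notation applies to a single vector. We minimize

$$
l(\theta)+A\sqrt N\|\bar\beta\|_\lambda\quad\text{over}\quad\Theta=\{\|\bar\beta\|_2\le B\}\times\Gamma,\qquad\Gamma=\mathbb R\times[1/B,B]^2.\tag{2}
$$

Equal weights give the $(2,1)$-penalty of She et al. (2024). Decreasing weights give group Slope (Bogdan et al., 2015; Brzyski et al., 2019). The constraints take the place of the ridge term, and the pivot is unrestricted.

### 2.3 Related Works

The rate $J\log(ep/J)$ is known for convex losses (Bellec et al., 2018; Alquier et al., 2019). Derumigny (2018) and van de Geer et al. (2025) treat a single unknown scale. The theory of Städler et al. (2010) for nonconvex likelihoods requires three derivatives and nonsingular Fisher information, and both requirements fail here.

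Iterated logarithms occur for free-knot splines in the Gaussian sequence model (Gao et al., 2020; Shen et al., 2022). From the latter work we borrow the observation that a continuous linear spline with two knots cannot form a spike. Our measure of skewness parallels the change-point energy of Verzelen et al. (2023). Refitting on held-out residuals follows Fan et al. (2012), and the second-order effect of dimension on a Gaussian noise level appears in Verzelen and Gassiat (2018).

## 3 Minimax Analysis of the Skewed Two-Part Model

### 3.1 Preliminaries: Error Measures and Effective Skewness

We measure prediction error by $\mathcal K(\theta^*,\theta)=\sum_i\mathrm{KL}(P_{\theta^*,i},P_{\theta,i})$. Under the model, this is the expectation of $\mathbf\Delta_l$ at a fixed $\theta$. Define the **effective skewness** and the parameter error by

$$
\mathfrak s(\gamma)=|\sigma-\nu|\sqrt{q(1-q)},\qquad \mathfrak s_*=\mathfrak s(\gamma^*),
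$$

$$
\mathrm{Err}(\gamma,\gamma^*)=q^*(\sigma-\sigma^*)^2+(1-q^*)(\nu-\nu^*)^2+\mathfrak s_*^2(\operatorname{logit}q-\operatorname{logit}q^*)^2 .
$$

**Lemma 1.** *Under Assumption $\mathcal A$, there is $c_0>0$ such that, for $\gamma,\gamma^*\in\Gamma$ with $\mathfrak s_*>0$ and $h(f_\gamma,f_{\gamma^*})\le c_0\mathfrak s_*$, we have $\mathrm{Err}(\gamma,\gamma^*)\lesssim h^2(f_\gamma,f_{\gamma^*})$.*

**Remark 1 (The Earlier Regularity Condition).** At $\bar\beta=\bar\beta^*$, the condition of Theorem 2 in She et al. (2024) requires $\mathbf\Delta_l$ to be bounded below over all $(m,\sigma,\nu)$. When $\sigma=\nu=1$, their loss does not depend on $m$. Along this line, $\mathbf\Delta_l$ is therefore a constant minus $(m-m^*)\partial_ml$, with the derivative taken at the truth. So the condition fails, for all choices of its constants, whenever this derivative is nonzero.

For normal $\phi$ and $\sigma^*\ne\nu^*$, that happens almost surely. Given the side of the pivot on which each residual falls, the derivative either has a density or is a nonzero constant. Their proof uses the condition only at the estimate, but it is not verified there.

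We use instead a restricted eigenvalue condition of small-ball type.

**Assumption $\mathcal B(D)$.** Every $u\in\mathbb R^{p+1}$ with $\|u\|_2\le1$ and $\|u\|_\lambda\le9\sqrt D$ satisfies $\|Xu\|_2^2\le BN$. If moreover $\|u\|_2=1$, then $\sum_i\{(x_i^Tu)^2\wedge1\}\ge N/B$.

### 3.2 Nonasymptotic Upper Bounds

**Theorem 1.** *Suppose Assumption $\mathcal A$ holds and the observations are independent with laws $P_i$. Let $\theta^*\in\Theta$ have at most $J$ nonzero groups, $1\le J\le p$, and satisfy $dP_i/dP_{\theta^*,i}\le B$. Let $\lambda_k^2\ge\log(ep/k)$ for $k\ge J$. Assume $\mathcal B(D)$ for some*

$$
D\ge\sum_{k\le J}\lambda_k^2+\log\log N+\sum_{i=1}^Nh^2(P_i,P_{\theta^*,i}),
$$

*and let $A$ exceed a sufficiently large constant. With probability at least $1-Ce^{-D}$, every $\hat\theta\in\Theta$ whose value in (2) exceeds that of $\theta^*$ by at most $D$ satisfies*

$$
\mathcal K(\theta^*,\hat\theta)+N\|\hat{\bar\beta}-\bar\beta^*\|_2^2+Nh^2(f_{\hat\gamma},f_{\gamma^*})\lesssim A^2D,\qquad\|\hat{\bar\beta}-\bar\beta^*\|_\lambda\lesssim\frac{AD}{\sqrt N}.
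$$

For a correctly specified model, the weights $\lambda_k^2=\log(ep/k)$ give

$$
D\asymp J\log(ep/J)+\log\log N
$$

without knowledge of $J$. The $(2,1)$-penalty gives the same rate with $\lambda_k^2\equiv\log(ep/J)$, and gives $J\log(ep)+\log\log N$ with $\lambda_k^2\equiv\log(ep)$. The constants do not deteriorate as $\sigma^*-\nu^*\to0$ or $|m^*|\to\infty$. If $N\mathfrak s_*^2\ge CA^2D$, Lemma 1 also gives $\mathrm{Err}(\hat\gamma,\gamma^*)\lesssim A^2D/N$.

The last bound can be sharpened by refitting. Take a pilot estimate $\hat\beta$ and $n$ positive outcomes from an independent sample. Let

$$
(\tilde\alpha,\tilde\gamma)\ \text{ minimize, to within 1, }\ -\sum_{i=1}^n\log f_\gamma(y_i-x_i^T\hat\beta-\alpha)\ \text{ over }|\alpha|\le1,\ \gamma\in\Gamma .
$$

**Theorem 2.** *Suppose Assumption $\mathcal A$ holds. Conditionally on the pilot, the predictors and the zero pattern, let the $y_i-x_i^T\beta^*$ be i.i.d. with density $f_{\gamma^*}$, $\gamma^*\in\Gamma$. For a sufficiently large constant $K$, put*

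$$
v_i=x_i^T(\hat\beta-\beta^*),\qquad\vartheta=\frac1n\sum_{i=1}^nv_i^2e^{Kv_i^2},
$$

*and assume $\vartheta\le1$. For every $L\ge1$, with conditional probability at least $1-Ce^{-L}$,*

$$
h^2(f_{\tilde\gamma},f_{\gamma^*})\lesssim\frac{\log\log n+L}n+\vartheta^2 .\tag{3}
$$

*If $\mathfrak s_*^2$ exceeds a sufficiently large multiple of the right side of (3), then with the same probability*

$$
h^2(f_{\tilde\gamma},f_{\gamma^*})+\mathrm{Err}(\tilde\gamma,\gamma^*)\lesssim L/n+\vartheta^2 .\tag{4}
$$

**Remark 2 (Designs and Pilot Error).** Suppose the rows are i.i.d. with $\|x_i^Tu\|_{\psi_2}\lesssim\|u\|_2$ and $\mathbb E(x_i^Tu)^2\gtrsim\|u\|_2^2$. For $B$ large and $D\le cN$, Assumption $\mathcal B(D)$ then holds with probability at least $1-2e^{-cN}$. Using Theorem 1 on one half of the data and refitting on the other gives $\vartheta\lesssim D/N$, with probability at least $1-Ce^{-D}-C/N$. The same bound on $\vartheta$ holds for fixed designs with bounded entries, if both halves satisfy $\mathcal B(D)$ and $D\le\sqrt N$.

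The dimension thus enters (3) and (4) only through $\{J\log(ep/J)/N\}^2$. When $J\log(ep/J)\lesssim\sqrt N$ and $N\mathfrak s_*^2\ge C\log\log N$, the errors for $\sigma$, $\nu$ and $\operatorname{logit}q$ are at most of order

$$
\frac1{\sqrt{Nq^*}},\qquad\frac1{\sqrt{N(1-q^*)}},\qquad\frac1{|\sigma^*-\nu^*|\sqrt{Nq^*(1-q^*)}}.\tag{5}
$$

### 3.3 Matching Lower Bounds

Call an error *unavoidable* over a parameter set if every estimator incurs at least that error, with probability at least $c$, at some point of the set.

**Theorem 3.** *Suppose Assumption $\mathcal A$ holds, the model is correctly specified, and $N\ge C$.*

*(i) Assume $J\log(ep/J)\le N$ and $\mathcal B(D)$ with $D\ge\sum_{k\le J}\lambda_k^2$. Over the parameters in $\Theta$ with at most $J$ nonzero groups, the error $c\{J\log(ep/J)+\log\log N\}$ is unavoidable. This holds both for $\mathcal K$ and for $N\|\hat{\bar\beta}-\bar\beta^*\|_2^2+Nh^2(f_{\hat\gamma},f_{\gamma^*})$.*

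*(ii) Let $\bar\beta^*=0$ be known. Over the $\gamma^*\in\Gamma$ with $N\mathfrak s_*^2=c\log\log N$, the error $\frac12\sqrt{\log N}$ in $\operatorname{logit}q$ is unavoidable. So is an error of order $(\log\log N)/N$ in $h^2$.*

*(iii) Let $\bar\beta^*=0$ be known, $\sigma^*,\nu^*\in[2/B,B/2]$ and $N\mathfrak s_*^2\ge1$. Each rate in (5) is unavoidable, up to a constant, over a pair $\{\gamma^*,\gamma\}$ with $\mathfrak s(\gamma)\asymp\mathfrak s_*$.*

*(iv) Let $\phi$ be standard normal, the predictors i.i.d. $N(0,I_p)$, and $J\log(1+p/J^2)\le N$. Over the parameter set in (i), the error $c\{J\log(1+p/J^2)/N\}^2$ in $h^2$ is unavoidable.*

Part (iv) adapts the known Gaussian argument (see Verzelen and Gassiat, 2018). In its setting, with $p\ge J^3$, $J\log(ep)\le cN$ and $B$ large, the minimax rate in $h^2$ for the error density is therefore $(\log\log N)/N+\{J\log(ep)/N\}^2$.

## 4 Summary

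An unknown pivotal point adds a term of order $\log\log N$ to the minimax error of sparse two-part regression. The same quantity marks the threshold above which the pivot can be located.

Our hypotheses are of a different kind from the Orlicz conditions of She et al. (2024). We require independence, bounds on the scales and the coefficient norm, and a bounded density ratio under misspecification. Assumption $\mathcal A$ excludes the Laplace and Gumbel densities. As in the earlier work, we do not show that a particular algorithm reaches the required objective value.

## Appendix A. Technical Details

### A.1 Basics

Write $T_*=T_{\gamma^*}$, $f_*=f_{\gamma^*}$ and $\rho_\gamma=-\log f_\gamma$. Let $\|\cdot\|_*$ be the $L_2(f_*)$ norm. All constants are uniform in $\gamma^*\in\Gamma$.

The family $\{f_\gamma\}$ is tight, so there is $M_0\ge2$ with $h(f_\gamma(\cdot-v),f_*)\ge1/2$ whenever $|v|\ge M_0$. Let $\mathcal T=\{T_\gamma(\cdot-v):\gamma\in\Gamma,\ |v|\le M_0\}$. For $T\in\mathcal T$, put

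$$
f_T=\phi(T)/Z_\gamma,\quad h_T=h(f_T,f_*),\quad\Delta=T-T_*,\quad F=w\Delta,\quad\kappa=\log(Z_\gamma/Z_{\gamma^*}),
$$

$$
G_T=\log(f_*/f_T)=\rho(T)-\rho(T_*)+\kappa .
$$

The function $\Delta$ is $B$-Lipschitz and piecewise affine, with knots $t=T^{-1}(m)$ and $t^*=T_*^{-1}(m^*)$.

Every convex combination $S$ of maps in $\mathcal T$ satisfies $1+|S(r)|\asymp1+|r|$. Hence, for $T,S\in\mathcal T$,

$$
|\rho(T)-\rho(S)|\lesssim w|T-S|,\qquad|\rho'(T)-\rho'(S)|\lesssim\frac{w|T-S|}{1+|r|},\qquad|\rho_\gamma'|\lesssim w.\tag{A.1}
$$

Fix a constant $R$ such that, for $|r|\ge R$, the first bound can be reversed and $\rho'_\gamma(r)$ has the sign of $r$. We also take $R$ so large that every $T([-R+1,R-1])$ contains a minimizer of $\rho$.

Introduce the coordinate $z(r)=\operatorname{logit}\Phi(T_*(r))-\operatorname{logit}\Phi(0)$. Assumption $\mathcal A$ gives

$$
z'\asymp w,\qquad f_*\,dr\asymp e^{-|z|}dz,\qquad w^2\lesssim1+|z|,\qquad e^{-|z(t^*)|}\asymp q^*(1-q^*).\tag{A.2}
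$$

In particular, $w$ is sub-Gaussian under $f_*$. The function $w$ is 1-Lipschitz, and on $[0,\infty)$ it is either nonincreasing, or concave and at least 1. So for $s$ between $0$ and $r$,

$$
w(r)|r-s|\lesssim|z(r)-z(s)|,\qquad w(r)\lesssim w(s)\{1+|z(r)-z(s)|\}.\tag{A.3}
$$

Let $I_s$ be the interval with center $s$ and length $1/w(s)\le1+|s|$. On $I_s$ we have $w\asymp w(s)$ and $|z-z(s)|\lesssim1$.

For all $s$ and $d>0$,

$$
\Delta(s)^2\le\frac{12}d\int_{s-d}^{s+d}\Delta^2.\tag{A.4}
$$

To see this, note that the square of an affine function on an interval is at most four times its average. This proves (A.4) if the affine piece of $[s-d,s+d]$ containing $s$ has length at least $d/3$. Otherwise both ends of that piece are knots, and the other two pieces have length at least $2d/3$. Since $|\Delta(s)|$ is bounded by its value at one of those knots, (A.4) follows again.

**Lemma A.1.** *We have $|F|\lesssim\|F\|_*e^{|z|/2}$. Suppose $\|F\|_*\lesssim\delta$ with $0<\delta\le1$, and put*

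$$
\zeta=2\log(1/\delta),\qquad k(s)=\lfloor|z(s)|\wedge\zeta\rfloor,\qquad H_k=\delta e^{k/2}(1+|z|-k)1_{|z|\ge k}.
$$

*Then $|F|\lesssim H:=H_0+H_{k(t)}+H_{k(t^*)}+H_{\lfloor\zeta\rfloor}$, and*

$$
\int H^j(1+\delta e^{|z|/2})f_*\le C^jj!\,\delta^2,\qquad j\ge2.\tag{A.5}
$$

*Proof.* The first claim is (A.4) on $I_s$, combined with $f_*\asymp we^{-|z|}$.

For the envelope, take $r\ge0$, the other case being symmetric. If $z(r)\ge\zeta$, let $z(s)=\zeta$. Then $|F(s)|\lesssim1$ and $|\Delta(r)|\le|\Delta(s)|+B(r-s)$. By (A.3), $|F(r)|\lesssim1+z(r)-\zeta\lesssim H_{\lfloor\zeta\rfloor}(r)$.

If $z(r)<\zeta$, let $s$ be the largest of $0,t,t^*$ not exceeding $r$. On $I_s$ we have $|\Delta|\lesssim\delta e^{z(s)/2}/w(s)$. If $r\notin I_s$, then $\Delta$ is affine on $[s,r]$, which contains half of $I_s$, so its slope there is $O(\delta e^{z(s)/2})$. Whether or not $r\in I_s$, (A.3) gives $|F(r)|\lesssim H_{k(s)}(r)$.

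Finally, $\delta e^{k/2}\le1$ for $k\le\zeta$. The integral for $H_k$ is therefore at most $C\delta^2\int_0^\infty(1+u)^je^{-u/2}du$. ∎

**Lemma A.2.** *For $T=T_\gamma(\cdot-v)\in\mathcal T$, we have $|v|+|\kappa|+\|F\|_*\lesssim h_T$. Consequently $\|G_T\|_*\lesssim h_T$ and $|G_T|\lesssim h_Te^{|z|/2}$.*

*Proof.* We have $h_T^2\gtrsim\int(G_T^2\wedge1)f_*$. On $[-R-1,R+1]$, $G_T$ is uniformly bounded and $f_*\gtrsim1$. Hence

$$
\int_{-R-1}^{R+1}G_T^2\lesssim h_T^2.\tag{A.6}
$$

We claim that $\mathcal N:=|\kappa|+\sup_{[-R,R]}|\Delta|\lesssim h_T$. Otherwise there are pairs $(T_j,T_{*j})$ with $h_j/\mathcal N_j\to0$. As $\mathcal N_j$ is bounded, $h_j\to0$. Along a subsequence, $T_j\to S$ and $T_{*j}\to S_*$ locally uniformly, where $S,S_*$ are increasing homeomorphisms of $\mathbb R$, and the normalizing constants converge.

By Fatou's lemma, $\rho(S)-\rho(S_*)+\lim\kappa_j=0$ on $\mathbb R$. Comparing minima gives $\lim\kappa_j=0$. The increasing map $S\circ S_*^{-1}$ then permutes each level set of $\rho$. These sets are finite by Rolle's theorem, so $S=S_*$ and $\mathcal N_j\to0$.

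Each $\Delta_j/\mathcal N_j$ is bounded by 1 on $[-R,R]$ and has at most three monotone pieces. By Helly's theorem we may assume that it converges pointwise there to some $\Delta_\infty$, and that $\kappa_j/\mathcal N_j\to\kappa_\infty$. The mean value theorem and (A.6) give

$$
\rho'(S)\Delta_\infty+\kappa_\infty=0\quad\text{a.e. on }[-R,R].
$$

The continuous function $\rho'(S)$ vanishes at an interior point, so $\kappa_\infty=0$. It has finitely many zeros, so $\Delta_\infty=0$ a.e.

For $R\le|r|\le R+1$ we have $|\Delta_j|\lesssim|G_j|+|\kappa_j|$. With (A.6) and dominated convergence, this shows $\Delta_j/\mathcal N_j\to0$ in $L_2[-R-1,R+1]$. By (A.4) the convergence is uniform on $[-R,R]$. This contradicts the definition of $\mathcal N_j$ and proves the claim.

The claim gives $|v|\le B|\Delta(0)|\lesssim h_T$. Since $|F|\lesssim|G_T|+|\kappa|$ outside $[-R,R]$, it also gives $\int(F^2\wedge1)f_*\lesssim h_T^2$.

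It remains to remove the truncation. As $|F|\lesssim1+|z|$, Lemma A.1 applies with $\delta=\|F\|_*\wedge1$ (unless $F=0$) and yields $\int F^4f_*\lesssim\|F\|_*^2$. Now integrate $F^2\le k(F^2\wedge1)+F^4/k$ with a large constant $k$. The two consequences follow from (A.1) and Lemma A.1. ∎

Adding the two Kullback–Leibler divergences and using the Cauchy–Schwarz inequality gives, for any constant $k$,

$$
2h_T^2\le\mathrm{KL}(f_*,f_T)\le\int(G_T-k)(f_*-f_T)\lesssim h_T\{\|G_T-k\|_*+\|G_T-k\|_{L_2(f_T)}\}.\tag{A.7}
$$

Take $k=0$ and use Lemma A.2 twice, the second time with the two densities exchanged and translated. This gives $\mathrm{KL}(f_*,f_T)\lesssim h_T^2$. The Fisher information for location is at most $C\int w^2f_\gamma\lesssim1$, so $h(f_\gamma,f_\gamma(\cdot-v))\lesssim|v|$. With $h=h(f_\gamma,f_*)$, we conclude that for all $v\in\mathbb R$,

$$
c_1\{(v^2\wedge1)+h^2\}\le h^2(f_\gamma(\cdot-v),f_*)\le\mathrm{KL}(f_*,f_\gamma(\cdot-v))\lesssim v^2+h^2.\tag{A.8}
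$$

For $|v|\le M_0$ this follows from Lemma A.2 and the triangle inequality. For $|v|>M_0$ it follows from the choice of $M_0$ and the bound $|\rho_\gamma(r-v)-\rho_\gamma(r)|\lesssim|v|\{w(r)+|v|\}$.

*Proof of Lemma 1.* We treat any $T\in\mathcal T$ with $h_T\le c_0\mathfrak s_*$, and also show that $t\in I_{t^*}$.

Put $d=1/\{2w(t^*)\}$ and $\varsigma=|1/\sigma^*-1/\nu^*|$. By Lemmas A.1 and A.2, $|\Delta|\le d\eta$ on $I_{t^*}$, where $\eta=Ch_T/\sqrt{q^*(1-q^*)}$. For small $c_0$ we have $\eta\le\varsigma/8$.

The map $T$ is affine within distance $s=|t-t^*|\wedge d$ of $t^*$. Therefore

$$
\varsigma s=|\Delta(t^*+s)-2\Delta(t^*)+\Delta(t^*-s)|\le4d\eta,
$$

and $|t-t^*|\le4d\eta/\varsigma\le d/2$. Next, $|m-m^*|\le B|t-t^*|+|\Delta(t^*)|\lesssim d\eta/\varsigma$. For small $c_0$, the derivative of $\operatorname{logit}\Phi$ is of order $w(t^*)$ between $m$ and $m^*$. Thus $|\operatorname{logit}q-\operatorname{logit}q^*|\lesssim h_T/\mathfrak s_*$.

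Suppose $t^*\ge0$, the other case being symmetric. Then $q^*\ge\Phi(0)$ and $t\ge-1/4$. The slope of $\Delta$ on the last quarter of $I_{t^*}$ gives $|\nu-\nu^*|\lesssim\eta\lesssim h_T/\sqrt{1-q^*}$. Its slope on $[-2,-1]$ gives $|\sigma-\sigma^*|\lesssim h_T$. ∎

### A.2 A Uniform Bound over the Pivotal Point

Call a class with envelope $H$ *Euclidean* if its $L_2(Q)$ covering numbers at radius $s\|H\|_{L_2(Q)}$ are at most $(C/s)^C$, for all $s\le1$ and all finitely supported $Q$. VC-subgraph classes of bounded index are Euclidean (van der Vaart and Wellner, 1996, Theorem 2.6.7). This covers piecewise affine functions with at most three pieces, multiplied by a fixed function.

**Lemma A.3.** *Let $\xi_i$ be independent, and let $U=\sup_g|\sum_i(1-\mathbb E)g(\xi_i)|$ over a Euclidean class.*

*(i) We have $\|U\|_{\psi_2}^2\lesssim\sum_i\|H(\xi_i)\|_{\psi_2}^2$.*

*(ii) If $\sum_i\mathbb EH(\xi_i)^j\le C^jj!V$ for all $j\ge2$, then for each $y\ge1$, $U\lesssim\sqrt{Vy}+y$ with probability at least $1-e^{-y}$.*

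*Proof.* Symmetrization and Dudley's bound give $\mathbb EU\lesssim\{\sum_i\mathbb EH(\xi_i)^2\}^{1/2}$. Following Yurinskii (1976), write $U-\mathbb EU$ as a Doob martingale. Its $i$th increment is bounded in absolute value by $H(\xi_i)+\mathbb EH(\xi_i)$, which is independent of the past. The conditional moment generating functions therefore obey the sub-Gaussian bound in case (i) and Bernstein's bound in case (ii). Multiplying these bounds gives the result. ∎

**Lemma A.4.** *Let $(\omega_i,\epsilon_i)\in\{0,1\}\times\mathbb R$, $i\le n$, be independent. Suppose that, for some $\vartheta\in[0,1]$,*

$$
\frac1n\sum_i\mathbb P(\omega_i=1,\epsilon_i\in dr)\lesssim(1+\vartheta e^{|z|/2})f_*\,dr .
$$

*For $\eta>0$ and $L\ge1$, with probability at least $1-Ce^{-L}$, all $T\in\mathcal T$ satisfy*

$$
\Big|\sum_i(1-\mathbb E)\omega_iG_T(\epsilon_i)\Big|\le\eta nh_T^2+C_\eta(L+\log\log n+n\vartheta^2).
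$$

*The term $\log\log n$ can be dropped if $n\mathfrak s_*^2\ge C_\eta\log\log n$.*

*Proof.* Let $\vartheta\vee n^{-1/2}\le\delta\le1$. Split the ball $\{h_T\le\delta\}$ according to the integer $k(t)$ of Lemma A.1. This gives $\mathcal M(\delta)\le1+\log n$ classes. If $\delta\le c_0\mathfrak s_*$, then $t\in I_{t^*}$, so $\mathcal M(\delta)\lesssim1$.

Within a class, Lemmas A.1 and A.2 give $|F|+|\kappa|\lesssim H$ for one common $H$. By (A.1), differences between the $G_T$ are dominated by the corresponding differences of $F$ and $\kappa$. So the functions $\omega G_T$ form a Euclidean class with envelope $C\omega H$.

By (A.5) and Lemma A.3, the supremum over the ball is at most $C(\delta\sqrt{ny}+y)$, except with probability $\mathcal M(\delta)e^{-y}$. This remains true for $\delta>1$, since $h_T\le1$. Take $y=n\delta^2/K_\eta$, with $K_\eta\ge1$ so large that the bound is at most $\eta n\delta^2/4$.

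Use the radii $\delta_j=2^j\delta_0$, $j\ge0$, where $n\delta_0^2=2K_\eta(L+\log\log n)+n\vartheta^2$. Then $\mathcal M(\delta_j)e^{-y_j}\lesssim e^{-y_j/2}\le e^{-4^jL}$, and summing over $j$ proves the first claim.

For the second claim, omit $\log\log n$ from $\delta_0$. Radii up to $c_0\mathfrak s_*$ have $\mathcal M\lesssim1$, and larger radii have $y_j\ge2\log\log n$. The same summation applies. ∎

### A.3 Proof of Theorem 1

Put $\bar u=(u,u')=\bar\beta-\bar\beta^*$, $v=Xu$ and $v'=Xu'$. Let $h=h(f_\gamma,f_*)$, $\epsilon_i=y_i-x_i^T\beta^*$ and $\pi_i=P_{\theta^*,i}(\omega_i=1)$. Define $\|\bar u\|_D=\|\bar u\|_2+\|\bar u\|_\lambda/\sqrt D$.

Assumption $\mathcal B(D)$ gives $\|v\|_2+\|v'\|_2\lesssim\sqrt N\|\bar u\|_D$. Since $\lambda_1\le\sqrt D$, it also bounds every column norm of $X$ by $\sqrt{BN}$.

*Step 1: clipping.* Let $[s]$ be $s$ clipped to $[-M,M]$, where $M\ge2R$. We claim that $\rho_\gamma(r-s)\ge\rho_\gamma(r-[s])-Q(r,s)$, where

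$$
Q(r,s)=C1_{|r|>M/2}\min\big\{(1+w(r))\,|s-[s]|,\ |z(r)|\big\}
$$

and $C$ does not depend on $M$. For $s>M$, we must bound $\int_{r-s}^{r-M}\rho_\gamma'$ from above. If $r\le M/2$, the integrand is negative. Otherwise only the part inside $[-r,r]$ can contribute positively, and $|\rho_\gamma'|\lesssim w$ gives both terms of the minimum. The case $s<-M$ is symmetric.

By (A.2) and the density ratio bound, we can fix a constant $M$ such that $\mathbb E\omega_iQ(\epsilon_i,s)\le c_1\pi_i(s^2\wedge1)/2$ for all $s$.

Let $\mathfrak L_i(v_i')$ be the change in the $i$th logistic loss, which is 1-Lipschitz in $v_i'$. Then

$$
l(\theta)-l(\theta^*)\ge\sum_i\{\Xi_i-\omega_iQ(\epsilon_i,v_i)\},\qquad\Xi_i=\omega_i\{\rho_\gamma(\epsilon_i-[v_i])-\rho_{\gamma^*}(\epsilon_i)\}+\mathfrak L_i(v_i').\tag{A.9}
$$

*Step 2: the mean.* Let $\mathbb E_*$ denote expectation under $P_{\theta^*,i}$. The second derivative of the logistic loss changes by a factor of at most $e^{|s|}$ under a shift $s$. Together with (A.8), this gives

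$$
\mathbb E_*\Xi_i\ge c_1\pi_i\{(v_i^2\wedge1)+h^2\}+e^{-1}\pi_i(1-\pi_i)(v_i'^2\wedge1).
$$

Also $\mathbb E_*\Xi_i^2\lesssim v_i^2+v_i'^2+h^2$. The Cauchy–Schwarz inequality and the density ratio bound give

$$
|\mathbb E\Xi_i-\mathbb E_*\Xi_i|\lesssim h(P_i,P_{\theta^*,i})(\mathbb E_*\Xi_i^2)^{1/2}.
$$

Let $\mathcal I=\{i:(x_i^Tb^*)^2\le2B^4\}$. Applying $\mathcal B(D)$ to $b^*/B$ shows that $|\mathcal I^c|\le N/(2B)$. On $\mathcal I$ we have $\pi_i(1-\pi_i)\gtrsim1$. So the right side of (A.9) has mean at least

$$
c\,\mathcal E-C\sqrt{ND}(\|\bar u\|_D+h),\qquad\mathcal E=\sum_{i\in\mathcal I}\{(v_i^2\wedge1)+(v_i'^2\wedge1)\}+Nh^2.\tag{A.10}
$$

*Step 3: the fluctuation.* Write the summand in (A.9) as $\omega_iG_{T_\gamma}(\epsilon_i)+W_i$, where

$$
W_i=\omega_i\{\rho_\gamma(\epsilon_i-[v_i])-\rho_\gamma(\epsilon_i)-Q(\epsilon_i,v_i)\}+\mathfrak L_i(v_i').
$$

Lemma A.4 with $L=D$ and $\vartheta=0$ bounds the centered sum of the first terms by $\eta Nh^2+C_\eta D$.

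For the remainder, put $Y(v,v')=\sup_\gamma|\sum_i(1-\mathbb E)W_i|$, so that $Y(0)=0$. We show that $Y$ has sub-Gaussian increments. For a second point $(\tilde v,\tilde v')$, let $d_i=[v_i]-[\tilde v_i]$. Then

$$
\rho_\gamma(\epsilon_i-[v_i])-\rho_\gamma(\epsilon_i-[\tilde v_i])=-\int_0^1d_i\,\rho_\gamma'(\epsilon_i-[\tilde v_i]-sd_i)\,ds .
$$

Since $\rho_\gamma'=T_\gamma'\rho'(T_\gamma)$, (A.1) shows that differences of these functions are dominated by differences in the VC classes $\{wT_\gamma'\}$ and $\{wT_\gamma/(1+|r|)\}$. So the functions $(d,r)\mapsto d\cdot\rho_\gamma'(r)$ form a Euclidean class with envelope $C|d|w(r)$. At the arguments above, this envelope is at most $C|d_i|\{w(\epsilon_i)+M\}$.

Apply Lemma A.3(i) for each $s$ and integrate. This part of the increment then has $\psi_2$-norm at most $C\|v-\tilde v\|_2$. The terms $\omega_iQ$ and $\mathfrak L_i$ do not involve $\gamma$, and their Lipschitz constants are sub-Gaussian. Therefore

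$$
\|Y(v,v')-Y(\tilde v,\tilde v')\|_{\psi_2}\lesssim\|(v,v')-(\tilde v,\tilde v')\|_2 .
$$

We use Talagrand's comparison theorem in the form of Liaw et al. (2017, Theorem 4.1). For a process with such increments on a bounded set $V$, with probability at least $1-e^{-y}$,

$$
\sup_{s,s'\in V}|Y(s)-Y(s')|\lesssim\mathbb E\sup_{s\in V}\langle g,s\rangle+\sqrt y\operatorname{diam}V,\qquad g\sim N(0,I).\tag{A.11}
$$

Let $V$ be the image of $\{\|\bar u\|_D\le\delta\}$. Its diameter is $O(\delta\sqrt N)$. We bound its width by the method of Bellec et al. (2018). Let $g_k=\langle g,X_k\rangle/\sqrt{BN}$ and $U=p^{-1}\sum_{k=1}^pe^{g_k^2/4}$. Then $U\ge1$, $\mathbb EU\le\sqrt2$, and

$$
|g|_{(k)}^2\le4\log(pU/k)\le4(1+\log U)\log(ep/k).
$$

Moreover, $\sum_{k\le J}\log(ep/k)\le2J\log(ep/J)\le2D$, so

$$
\sum_k\sqrt{\log(ep/k)}\,|u|_{(k)}\le\|u\|_\lambda+\sqrt{2D}\|u\|_2 .
$$

The same holds for $u'$, and the intercepts contribute $O(\delta\sqrt N)$. The width of $V$ is thus $O(\delta\sqrt{ND})$.

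On $\Theta$ we have $\|\bar u\|_D\le4B\sqrt p$. Apply (A.11) with $y=3D$ at the dyadic values of $\delta$ from $N^{-1/2}$ up to this bound. There are at most $C\log(Np)\le Ce^{2D}$ of them. With probability at least $1-Ce^{-D}$,

$$
Y\lesssim\sqrt{ND}\|\bar u\|_D+D\quad\text{throughout }\Theta.\tag{A.12}
$$

*Step 4: the cone.* We use the group form of Lemma A.1 in Bellec et al. (2018):

$$
\|\bar\beta^*\|_\lambda-\|\bar\beta\|_\lambda\le\sqrt D\|\bar u\|_2-\sum_{k>J}\lambda_k\|\bar u_{(k)}\|_2\le2\sqrt D\|\bar u\|_2-\|\bar u\|_\lambda .
$$

It follows by bounding $\|\bar\beta\|_\lambda$ from below with one assignment of weights. The first $J$ weights go to the largest groups of $\bar\beta^*$ in order, and the rest follow the order of the remaining groups of $\bar u$.

Combine this with (A.9), (A.10) and (A.12) at $\theta=\hat\theta$. Choose $\eta$ small and absorb the terms in $h$ into $\mathcal E$. For large $A$,

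$$
c\,\mathcal E+\tfrac A2\sqrt N\|\bar u\|_\lambda\le\tfrac{5A}2\sqrt{ND}\|\bar u\|_2+\tfrac A2D.\tag{A.13}
$$

Suppose $\|\bar u\|_2>\sqrt{D/N}$. Then the right side is at most $3A\sqrt{ND}\|\bar u\|_2$, so $\|\bar u\|_\lambda\le6\sqrt D\|\bar u\|_2$. The longer of $u,u'$, once normalized, falls under $\mathcal B(D)$. Since $|\mathcal I^c|\le N/(2B)$ and $\|\bar u\|_2\le2B$, we get $\mathcal E\gtrsim N\|\bar u\|_2^2$.

In either case, therefore, $\|\bar u\|_2\lesssim A\sqrt{D/N}$. Substituting into (A.13) bounds $Nh^2$ and $\|\bar u\|_\lambda$. Finally, (A.8) gives $\mathcal K\lesssim\|v\|_2^2+\|v'\|_2^2+Nh^2\lesssim A^2D$. ∎

### A.4 Proof of Theorem 2

Let $\bar v$ be the mean of the $v_i$ and put $s_i=v_i-\bar v$. Then $|\bar v|\le1$ and $\sum_is_i=0$. With $K'=K/4$, convexity gives $n^{-1}\sum_is_i^2e^{K's_i^2}\le8\vartheta$.

Put $\xi_i=y_i-x_i^T\beta^*-s_i$ and $\tilde T=T_{\tilde\gamma}(\cdot-\bar v-\tilde\alpha)\in\mathcal T$. Comparison with the feasible point $(-\bar v,\gamma^*)$ gives $\sum_iG_{\tilde T}(\xi_i)\le1$.

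By (A.1) and (A.2),

$$
|\rho_{\gamma^*}(r+s)-\rho_{\gamma^*}(r)|+|z(r+s)-z(r)|\le C|s|\{w(r)+|s|\}\le|z(r)|/4+C'(1+s^2).\tag{A.14}
$$

Using $e^y\le e+y^2e^y$ and taking $K$ large, we get $f_*(r+s)\lesssim\{1+s^2e^{K's^2}e^{|z(r)|/2}\}f_*(r)$. So Lemma A.4 applies to the $\xi_i$, with $\omega_i=1$.

For fixed $T$, we have $\mathbb EG_T(\xi_i)=\Psi(s_i)$, where $\Psi(s)=\int G_T(r)f_*(r+s)\,dr$. The measure $|df_*'|$ consists of a density bounded by $C(1+w^2)f_*$ and an atom at $t^*$ of mass at most $Cw(t^*)f_*(t^*)$. By (A.2), $\int e^{5|z|/8}|df_*'|\lesssim1$.

Lemma A.2 and (A.14) give $|G_T(r-s)|\lesssim h_Te^{5|z(r)|/8}e^{K's^2}$. Taylor's formula and Fubini's theorem now yield

$$
|\Psi(s)-\Psi(0)-s\Psi'(0)|=\Big|\int_0^s(s-y)\int G_T(r-y)\,df_*'(r)\,dy\Big|\lesssim h_Ts^2e^{K's^2}.
$$

The linear terms cancel when we sum over $i$, and $\Psi(0)\ge2h_T^2$. Hence $\sum_i\mathbb EG_T(\xi_i)\ge2nh_T^2-Cnh_T\vartheta$. Lemma A.4 with $\eta=1$ gives

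$$
nh_{\tilde T}^2\le Cnh_{\tilde T}\vartheta+C(L+\log\log n+n\vartheta^2).
$$

Since $h(f_{\tilde\gamma},f_*)\lesssim h_{\tilde T}$ by (A.8), this proves (3). Under the condition on $\mathfrak s_*$, the last clause of Lemma A.4 removes $\log\log n$, and Lemma 1 gives (4). ∎

*Proof of Remark 2.* By the calculation in Step 3, the set of vectors in $\mathcal B(D)$ has Gaussian width $O(\sqrt D)$. The matrix deviation inequality (Liaw et al., 2017, Theorem 1.4, after whitening) gives $\|Xu\|_2\lesssim\sqrt N+\sqrt D$ on this set, with probability at least $1-e^{-N}$.

For unit $u$, the Paley–Zygmund inequality gives $\mathbb E\{(x_i^Tu)^2\wedge1\}\gtrsim1$. The centered sum has $\psi_2$-increments at most $C\sqrt N\|u-\tilde u\|_2$. So (A.11) with $y=cN$ gives the lower bound in $\mathcal B(D)$.

For the refit, Hoeffding's inequality on $\mathcal I$ gives $n\gtrsim N$ with probability at least $1-e^{-cN}$. Given a pilot with $\|u\|_2^2\lesssim D/N\le c$, each $v_i^2e^{Kv_i^2}$ has mean and standard deviation $O(D/N)$. Chebyshev's inequality over the whole second half then bounds $\vartheta$. For bounded entries, use instead $\max_i|v_i|\lesssim\|u\|_2+\|u\|_\lambda\lesssim1$ and $\sum_iv_i^2\lesssim D$. ∎

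### A.5 Proof of Theorem 3

We use Fano's inequality and Le Cam's method (Tsybakov, 2009, Chapter 2). Throughout, $b=0$. Taking $k=\kappa$ in (A.7) gives

$$
\mathrm{KL}(f_*,f_T)\asymp h_T^2\lesssim\int F^2(f_*+f_T).\tag{A.15}
$$

*Part (iii).* By symmetry assume $t^*\ge0$, so that $q^*\asymp1$. Consider three perturbations, each with a small $\eta>0$.

- Let $T(r)=T_*((1+\eta)r)$. Then $|\Delta|\le B\eta|r|$ and $h_T\lesssim\eta$.
- Let $T(r)=T_*(r)\pm\eta(r-t^*)_+$. Then $h_T\lesssim\eta\sqrt{1-q^*}$.
- Move the knot to $t^*+\eta/w(t^*)$ and keep the slopes. Then $|\Delta|\lesssim|\sigma^*-\nu^*|\eta1_{r>t^*}/w(t^*)$ and $h_T\lesssim\eta\mathfrak s_*$.

These bounds follow from (A.15) by applying (A.2) and (A.3) under each of the two densities. In the last two cases we use $T(t^*)=m^*$.

The perturbations change $\sigma$, $\nu$ and $\operatorname{logit}q$, respectively, by an amount of order $\eta$. Take $\eta$ to be a small multiple of the corresponding rate in (5). Since $N\mathfrak s_*^2\ge1$, the new parameter lies in $\Gamma$ and has effective skewness of order $\mathfrak s_*$. The total divergence is at most $1/2$, so Le Cam's method applies.

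*Part (ii).* Let $N\mathfrak s^2=c\log\log N$. For $1\le j\le\frac12\sqrt{\log N}$, define $\gamma_j$ by

$$
\operatorname{logit}q_j=j\sqrt{\log N},\qquad\sigma_j=1,\qquad\nu_j=1+\mathfrak s/\sqrt{q_j(1-q_j)}.
$$

For large $N$ we have $m_j>0$ and $\nu_j\le2$. The second perturbation above gives $\mathrm{KL}(f_{\gamma_j},\phi)\lesssim\mathfrak s^2$. The logarithm of the number of hypotheses is of order $\log\log N$. For small $c$, Fano's inequality shows that every test errs with probability at least $1/2$ under some $j$.

The logits are $\sqrt{\log N}$ apart. By Lemma 1, this forces $h(f_{\gamma_j},f_{\gamma_k})>c_0\mathfrak s$ for $j\ne k$. Both claims follow.

*Part (i).* The loss $\mathcal K$ dominates the squared pseudometric $\sum_ih^2(P_{\theta^*,i},P_{\theta,i})$, and the other loss is itself a squared pseudometric. The hypotheses of part (ii) therefore give the term $\log\log N$. So we may assume that $J\log(ep/J)$ is large.

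The sparse Varshamov–Gilbert bound provides $\exp\{cJ\log(ep/J)\}$ vectors in the unit ball that are $J$-sparse and $c$-separated. Scale them by a small multiple of $\sqrt{J\log(ep/J)/N}$ and use them as $\beta$, with $\gamma$ fixed. Each difference $u$ satisfies $\|u\|_\lambda\le\sqrt{2D}\|u\|_2$. By $\mathcal B(D)$ and (A.8), the divergence and both squared distances are of order $N\|u\|_2^2$. Fano's inequality completes this part.

*Part (iv).* Let $s^2=\log(1+p/J^2)/(2N)$. The null hypothesis is $\beta=0$, $\sigma=\nu=1$. The alternative is $\beta=s1_{\mathcal J}$, $\sigma^2=\nu^2=1-Js^2$, where $\mathcal J$ is a uniformly random set of $J$ predictors. The two error densities are at Hellinger distance at least $cJs^2$.

For two supports, the one-observation likelihood ratios have inner product

$$
\tfrac12+\tfrac12(1-s^2|\mathcal J\cap\mathcal J'|)^{-1}\le e^{2s^2|\mathcal J\cap\mathcal J'|}.
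$$

The overlap is dominated in convex order by a binomial variable with parameters $J$ and $J/p$. Hence

$$
1+\chi^2\le\exp\{(J^2/p)(e^{2Ns^2}-1)\}=e .
$$

The total variation distance between the null and the mixture is below $2/3$, and Le Cam's method applies. ∎
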